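# The Optimal Advantage for Learning Monotone Boolean Functions from Polynomially Many Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine asymptotically how well an arbitrary monotone Boolean function of $n$ variables can be learned from $m$ uniform random examples, with no bound on running time. For $(\ln n)^{\omega(1)}\le m\le n^{O(1)}$, the smallest expected error that can be guaranteed is
$$\frac12-(1+o(1))\frac{\ln m}{\sqrt{2\pi n}}.$$
Thus, for every constant $a>0$, advantage $a\ln n/\sqrt{2\pi n}$ over random guessing has sample complexity $n^{a+o(1)}$.

The proof rests on a structure theorem for monotone functions of small average sensitivity. This theorem also gives the sharp form of the Kahn–Kalai–Linial theorem: a fair Boolean function whose influences are all at most $\tau$ has average sensitivity at least $(1-o(1))\ln(1/\tau)$ as $\tau\to0$. In particular, the tribes function asymptotically minimizes the largest influence.

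*Key words:* weak learning, monotone Boolean functions, sample complexity, influences, majority function

## 1 Introduction

A Boolean function is *monotone* if increasing an input bit never decreases its value. It is *fair* if its two values are equally likely. We consider a learner that receives $m$ examples $(x,f(x))$ of an unknown monotone function of $n$ variables, with the points $x$ independent and uniform. The *error* of its hypothesis $h$ is $\mathrm{err}(f,h)=\Pr[f(x)\ne h(x)]$, and the *advantage* is $1/2-\mathrm{err}(f,h)$. Let $\mathrm{Adv}(n,m)$ be the largest expected advantage that an algorithm can guarantee for all monotone targets. Neither the running time nor the form of the hypothesis is restricted.

With polynomially many examples, Kearns, Li and Valiant [12] obtained advantage $\Omega(1/n)$, and Bshouty and Tamon [7] obtained $\Omega((\log n)^2/n)$. Blum, Burch and Langford [5] reached $\Omega(1/\sqrt n)$ using the majority function, and proved the upper bound $O(\log(mn)/\sqrt n)$. Amano and Maruoka [2] found the exact worst-case advantage of majority on fair targets, which is $(1+o(1))/\sqrt{2\pi n}$. They proposed choosing the best hypothesis among the constants, the variables and majority. O'Donnell and Wimmer [18] proved that this achieves $\Omega(\log n/\sqrt n)$.

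These bounds do not say what additional examples are worth. The advantage grows at most logarithmically in $m$, so an unknown factor in the advantage is an unknown exponent in the sample complexity. The published results that we know of do not even show that polynomially many examples give advantage $a\log n/\sqrt n$ for a large constant $a$. For comparison, the Fourier concentration theorem of Kelman et al. [13] uses $n^{O(\log\log n)}$ coefficients for a function of logarithmic average sensitivity.

Our first result (Theorem 1) is that
$$\mathrm{Adv}(n,m)=(1+o(1))\frac{\ln m}{\sqrt{2\pi n}}\qquad\text{for }(\ln n)^{\omega(1)}\le m\le n^{O(1)}.$$
In this range, $m$ examples multiply the advantage of Amano and Maruoka by $\ln m$. Our algorithm searches a large list of hypotheses, and we do not claim that it runs in polynomial time.

Our second result (Theorem 8) concerns the other subject of [2]. By the method of Kahn, Kalai and Linial [11], a fair function with all influences at most $\tau$ has average sensitivity $\Omega(\log(1/\tau))$. The best bounds that we know of are a factor of two below the value for the tribes function of Ben-Or and Linial [4]; see [9] and [17, Chapter 9]. We prove that tribes, or its dual, is asymptotically optimal for every fixed mean.

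Both results follow from Theorem 3. It examines the distribution of the points at which a given variable is influential, and shows that this distribution is close to a product on a random block of variables. If these products are strongly biased, we can reveal the variables in small groups that rarely affect the function. Harper's inequality then forces large average sensitivity. Otherwise, we can approximately reconstruct the influential points from a small random grid, and this gives a good hypothesis.

Several ingredients come from earlier work. Random DNF formulas were used by Talagrand [20] and in [5]. Passing to a level of the cube on which the function grows slowly follows [18]. The entropy argument that produces near-product distributions is a variant of the pinning arguments of [16,19]; see also [3]. The reconstruction uses the update rule of Winnow [14] and of online set cover [1].

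## 2 Limit on the Advantage of Any Algorithm

We write inputs as points of $\{-1,1\}^n$, and Boolean functions take values in $\{0,1\}$. The uniform measure on any finite set is denoted by $\mu$. For a real function $h$, put
$$D_ih(x)=h(x^{i\to1})-h(x^{i\to-1}),\qquad L_i(h)=\mathbf E|D_ih|,\qquad s(h)=\sum_iL_i(h).$$
For Boolean $h$, the number $L_i(h)$ is the *influence* of $x_i$ and $s(h)$ is the *average sensitivity*. We write $t_+=\max(t,0)$.

**Theorem 1** *Let $m=m(n)$ satisfy $m\le n^{O(1)}$ and $\ln m/\ln\ln n\to\infty$. Then*
$$\mathrm{Adv}(n,m)=(1+o(1))\frac{\ln m}{\sqrt{2\pi n}}.$$

The algorithm is given in Section 5. Here we show that no algorithm does better.

**Lemma 2** *If $m\to\infty$ and $m\le n^{O(1)}$, then $\mathrm{Adv}(n,m)\le(1+o(1))\ln m/\sqrt{2\pi n}$.*

**PROOF.** Put $b_0=\lceil\log_2m+\sqrt{\log_2m}\rceil$ and $\eta=m2^{-b_0}=o(1)$. Choose widths $b_1,b_2,\ldots$ greedily. For $b=b_0,\ldots,b_0+\lceil\log_2n\rceil$ in turn, take as many copies of $b$ as possible subject to $\prod_a(1-2^{-b_a})\ge1/2$. Every width above $b_0$ is used at most twice. Hence
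$$\prod_a(1-2^{-b_a})=\frac12+O(1/n),\qquad\sum_ab_a2^{-b_a}=(1+o(1))\ln m.\tag{1}$$
The target is the OR of independent terms, where term $a$ is the AND of a uniformly random set of $b_a$ variables. We tell the learner which examples satisfy each term. Given this information, the terms remain independent.

Consider one term $T$ of width $b$. Let $P\subseteq[m]$ be the set of examples satisfying it. For a fresh uniform point $x$, let $p(x)$ and $\hat p(x)$ be the prior and posterior probabilities that $T(x)=1$. Then
$$\mathbf E|\hat p-p|=\sum_{Z\subseteq[m]}\mathbf E|e_Z|,\qquad e_Z=\mathbf E_T\big[1_{P=Z}\,(T(x)-p(x))\big].$$
The $e_Z$ sum to zero, so we may omit $Z=\emptyset$ at the cost of a factor of two.

Let $I$ be the number of variables shared by two independent copies of $T$. Since $\mathbf E\binom Iq\le\binom bq(b/n)^q$, we have $\mathbf Ey^I\le\exp(yb^2/n)$ for $y\ge1$. For $|Z|=j$, write
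$$e_Z=\mathbf E_T\big[1_{P=Z}(T(x)-2^{-b})\big]-\Pr_T[P=Z]\,(p(x)-2^{-b}).$$
Expanding the square with two copies of $T$ shows that the first summand has mean square at most $4^{-b(j+1)}\mathbf E[2^{jI}(2^I-1)]$. The second has mean absolute value at most $2^{-b(j+1)}(\mathbf E2^I-1)^{1/2}$. Thus, for $j\le J=\lfloor\frac12\log_2n\rfloor$,
$$\mathbf E|e_Z|=O\big(2^{-b(j+1)}2^{j/2}b/\sqrt n\big).$$
The sets with $|Z|>J$ contribute at most $2^{1-b}\Pr[|P|>J]\le2^{1-b}\eta^J$ in total. Summing over $Z$ gives $\mathbf E|\hat p-p|=o(b2^{-b}/\sqrt n)$, uniformly over the terms.

The prior and posterior probabilities that $f(x)=1$ are $q=1-\prod_a(1-p_a)$ and $\hat q=1-\prod_a(1-\hat p_a)$. By (1), $\mathbf E|\hat q-q|=o(\ln m/\sqrt n)$.

The Fourier expansion of $p$ has the form $2^{-b}(1+\frac bn\sum_ix_i+\xi)$, where $\|\xi\|_2^2=\sum_{j\ge2}\mathbf E\binom Ij=O(b^4/n^2)$. All second derivatives of $\prod_a(1-p_a)$ with respect to the $p_a$ are bounded by one. Taylor's formula and (1) therefore give
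$$q(x)-\frac12=\Big(\frac12+o(1)\Big)\frac{\ln m}{n}\sum_ix_i$$
up to an error of $L^1$ norm $O((\ln n)^2/n)$. The expected advantage of any learner is at most $\mathbf E|\hat q-1/2|$. Since $\mathbf E|\sum_ix_i|\sim\sqrt{2n/\pi}$, the lemma follows. $\square$

## 3 Structure of Monotone Functions with Small Average Sensitivity

A *$t$-random set* contains each coordinate independently with probability $t$. A *random partition* into $k$ blocks assigns each coordinate independently to a uniform block. The operator $\mathbf E_U$ averages over the coordinates in $U$, and $T_\sigma$ is the average of $\mathbf E_U$ over a $\sigma$-random set $U$. We write $f_{W,y}$ for the restriction of $f$ in which the coordinates outside $W$ are fixed to $y$.

For a subset $X$ of a product space, an *$r$-fiber* is a section obtained by fixing all factors except the $r$-th. The projection $\mathrm{pr}_rX$ forgets the $r$-th factor.

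Given an integer $w$, let $\mathcal S(B,l)$ be the family of sets
$$\Big\{x\in\{-1,1\}^B:\ \prod_{j\in B}(1+\gamma_jx_j)\ge e^l\Big\},$$
where the $\gamma_j\in[-1,1]$ are multiples of $1/w$ and at most $w^3$ of them are nonzero. This family has at most $(2wn+1)^{w^3}$ members. Each has measure at most $e^{-l}$, by Markov's inequality.

Finally, put
$$\psi(p)=2q\log_2(1/q),\qquad\text{where }q=\max(p,1-p).$$
This function is $3$-Lipschitz, and its maximum is $\psi(1/2)=1$.

**Theorem 3** *For $0<\epsilon\le1/100$ and $A\ge1$, there are integers $C,k,w_0$ and a number $c>0$ with the following property. Let $w\ge w_0$ be an integer, and let $g$ be a monotone Boolean function with $s(g)\le Aw$. Put $\sigma=\epsilon^2/(Aw)$ and $F=T_\sigma g$. Then at least one of the following holds.*

*(a) Some variable has $L_i(g)\ge e^{-\epsilon w}$.*

*(b) Every Boolean function $f$ with $\mathrm{err}(f,g)\le\epsilon^2$ satisfies*
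$$\mathbf E\big(\psi(\mathbf Ef)-s(f_{W,y})/C\big)_+\le40\epsilon,$$
*where $W$ is $(C/w)$-random and $y$ is uniform.*

*(c) With probability at least $c$ over a random partition $B_1,\ldots,B_k$ of $[n]$, there are integers $1\le v<k$, $\lambda\ge0$ and $l_r\ge l'_r\ge0$ for $v<r\le k$, with*
$$\lambda\le\epsilon w,\qquad\sum_rl_r\le(1+\epsilon)w,\qquad\sum_r(l_r-l'_r)\le\epsilon w,\tag{2}$$
*and sets $X_i\subseteq\prod_{r>v}\{-1,1\}^{B_r}$ for $i\in V=B_1\cup\cdots\cup B_v$. Writing $M=\sum_i\mu(X_i)$, they satisfy:*

- *(c1) $\mathbf E_VD_iF\ge e^{-\lambda}$ on $X_i$, and $w^{-2k}\le e^{-\lambda}M\le Aw$;*
- *(c2) $\sum_i\mu(\mathrm{pr}_rX_i)\le w^{3k}e^{l_r}M$ for every $r>v$;*
- *(c3) for every $r>v$, each $r$-fiber of each $X_i$ lies in a member of $\mathcal S(B_r,l'_r)$.*

The outline of the proof is as follows. Lemma 4 produces the near-product distributions. Lemmas 5 and 6 treat the case in which they are strongly biased, and Lemma 7 treats the remaining case.

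We choose $C$ large in terms of $\epsilon$ and $A$, then a perfect square $k$ large in terms of $C$, and then $w_0$. In this section, constants in $O(\cdot)$ depend only on $\epsilon$ and $A$. Put $K=w/k$.

We first collect some tools. The relative entropy of a $\pm1$ bit of mean $\beta$ from a uniform bit is
$$\kappa(\beta)=\sum_{q\ge1}\frac{\beta^{2q}}{2q(2q-1)}\le\beta^2.$$
The function $\kappa(\beta)-\beta^2/2$ is convex. Since $\kappa'(t)\le t/\sqrt{1-t}$ on $[0,1)$,
$$|\kappa(\beta)-\kappa(\beta')|\le2\max(|\beta|,|\beta'|)\,|\beta-\beta'|^{1/2}.\tag{3}$$
If a bit $x$ has mean $\beta$ and $|\theta|<1$, comparison of the power series gives
$$\mathbf E(1+\beta x)^\theta=1+\sum_{q\ge1}\binom{1+\theta}{2q}\beta^{2q}\le1+\theta(1+\theta)\kappa(\beta).\tag{4}$$

We identify distributions on a cube with their densities with respect to $\mu$. The following facts hold for any distribution $\pi$ and any product distribution $\nu$. They are standard consequences of the chain rule, convexity and Pinsker's inequality; see [6, Chapter 4] and [8].

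- (E1) $\mathrm{KL}(\pi\|\mu)\le\sum_j\mathbf E_\pi\kappa(\mathbf E_\pi[x_j\mid\text{the other bits}])$.
- (E2) The mean vectors of $\pi$ and $\nu$ have squared Euclidean distance at most $2\mathrm{KL}(\pi\|\nu)$. Their marginals on a $\rho$-random set have expected relative entropy at most $\rho\,\mathrm{KL}(\pi\|\nu)$.
- (E3) $\mathbf E_\pi\phi\le\mathrm{KL}(\pi\|\nu)+\ln\mathbf E_\nu e^\phi$. In particular, $\mathbf E_\pi(\ln(\pi/\nu))_+\le\mathrm{KL}(\pi\|\nu)+1$.
- (E4) If a distribution $\pi'$ satisfies $t\pi'\le\pi$ with $t>0$, then $t\,\mathrm{KL}(\pi'\|\nu)\le\mathrm{KL}(\pi\|\nu)+1$.
- (E5) If $\nu$ has the same means as $\pi$, then $\mathrm{KL}(\pi\|\nu')=\mathrm{KL}(\pi\|\nu)+\mathrm{KL}(\nu\|\nu')$ for every product distribution $\nu'$.

The function $F$ is monotone and $[0,1]$-valued, with $L_i(F)=L_i(g)$ and $\|F-g\|_1\le\sigma s(g)/2\le\epsilon^2/2$. Bessel's inequality for $g$, under the product distribution with mean $(1-\sigma)x$, gives $\sum_i(D_iF(x))^2\le1/\sigma$ at every $x$.

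Put $G_i=(D_iF)^3$. On a square of the cube in directions $i\ne j$, let $p,p'$ be the two values of $D_iF$ and let $q,q'$ be those of $D_jF$. They are nonnegative, and $|p-p'|=|q-q'|$. Thus
$$|p^3-p'^3|\le3\max(p,p')^2\,|p-p'|\le3\max(p,p')^2\max(q,q').\tag{5}$$
Some corner of the square attains both maxima. Therefore
$$\sum_{i,j}\mathbf E|D_jG_i|\le12\sum_{i,j}\mathbf E\big[(D_iF)^2D_jF\big]\le12s(g)/\sigma=O(w^2).\tag{6}$$

For a quantity $\phi$ depending on $i$, $x$ and possibly on random sets, define
$$\langle\phi\rangle=\frac1w\sum_i\mathbf E[G_i(x)\phi].$$
The *mass* of an event is this average of its indicator. The total mass is at most $A$.

Suppose that $x$ is drawn with probability proportional to $G_i$. Let $\beta_j^U$ be the conditional mean of $x_j$ given the coordinates outside $U\cup\{j\}$. Take a random partition, and let $V=B_1\cup\cdots\cup B_v$. For $r>v$, let $\pi_r$ be the conditional law of $x_{B_r}$ given the coordinates outside $V\cup B_r$. Define
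$$\ell_r=\ln\pi_r(x)=\ln\frac{\mathbf E_VG_i}{\mathbf E_{V\cup B_r}G_i},\qquad\beta^r=(\beta_j^{V\cup B_r})_{j\in B_r},\qquad S_r=\sum_{j\in B_r}\kappa(\beta^r_j).$$
Let $\nu_r$ be the product distribution with mean $\beta^r$, and put $\Delta_r=\mathrm{KL}(\pi_r\|\nu_r)$. Since $G_i$ does not depend on $x_i$, moving $i$ to another block only adds or removes an independent unbiased bit. It changes none of the numerical quantities above.

**Lemma 4** *There is $1\le v\le\sqrt k$ such that, for all $r>v$,*
$$\langle\|\beta^r\|_1\rangle=O(K),\qquad\langle\Delta_r\rangle=O(Kk^{-1/2}),\qquad\langle|S_r-S_k|\rangle=O(Kk^{-1/8}),$$
*and $\langle\ln(1/\mathbf E_VG_i)\rangle=O(wk^{-1/2})$.*

**PROOF.** By Jensen's inequality and (6), $\sum_j\langle|\beta_j^U|\rangle=O(w)$ for every $U$. The quantities $\beta_j^V$ and $\beta_j^{V\cup B_r}$ do not depend on the block containing $j$. Summing only over $j\in B_r$ therefore gives $O(K)$ for either of them.

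Let $H(t)=\sum_j\langle\kappa(\beta_j^U)\rangle$ for a $t$-random set $U$. This function is nonnegative and nonincreasing, with $H(0)=O(w)$. Choose $v$ so that $H(v/k)-H((v+1)/k)\le H(0)/\sqrt k$. For $S'_r=\sum_{j\in B_r}\kappa(\beta_j^V)$, we obtain
$$\langle S'_r-S_r\rangle=\frac{H(v/k)-H((v+1)/k)}k=O(Kk^{-1/2}).$$
By (E1) and (E5), $\langle\Delta_r+S_r\rangle\le\langle S'_r\rangle$. This proves the second bound.

The mean $\beta^r_j$ is a conditional expectation of $\beta_j^V$. Hence
$$\Big\langle\sum_{j\in B_r}(\beta_j^V-\beta_j^r)^2\Big\rangle\le2\langle S'_r-S_r\rangle.$$
By (3) and Hölder's inequality, $\langle|S'_r-S_r|\rangle=O(K^{3/4}(Kk^{-1/2})^{1/4})$. Given $i$, $x$ and $V$, the difference $S'_r-S'_k$ is a sum of independent centered terms. Its variance is at most the conditional mean of $S'_r+S'_k$. Thus $\langle|S'_r-S'_k|\rangle=O(\sqrt K)$, and the third bound follows.

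Finally, (E1) gives $\langle\ln(G_i/\mathbf E_VG_i)\rangle\le vH(0)/k$. Also $\langle\ln(1/G_i)\rangle\le A$, because $t^3\ln(t^{-3})\le t$ on $(0,1]$. $\square$

Fix this $v$. We next define a potential for the conditional mean of a function whose variables are being revealed. Let $\Phi$ be symmetric about $1/2$, with $\Phi(p)=-(1-p)\ln(1-p)$ for $p\le1/2-\epsilon$. On $[1/2-\epsilon,1/2+\epsilon]$, let it be the parabola that makes $\Phi$ continuously differentiable. The second derivative of this parabola lies in $[-1/\epsilon,-0.3/\epsilon]$. Thus $\Phi$ is concave, vanishes at $0$ and $1$, and satisfies $\Phi\ge\frac{\ln2}2\psi-\epsilon$.

**Lemma 5** *Let $u$ be a $[0,1]$-valued function on a cube. Then $\Phi(\mathbf Eu)-\mathbf E\Phi(u)\le\mathrm{Var}(u)/\epsilon$. If $\mathrm{Var}(u)\le\delta^22^{-b}$ with $b,\delta>0$, then also*
$$\Phi(\mathbf Eu)-\mathbf E\Phi(u)\le\Big(\frac1{2b}+\frac\delta\epsilon\Big)s(u).$$

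**PROOF.** Put $R(p,t)=\Phi(p)+\Phi'(p)(t-p)-\Phi(t)$. The quantity to be bounded is $\mathbf ER(\mathbf Eu,u)$. The first claim follows from $R(p,t)\le(t-p)^2/\epsilon$.

We claim that $R(p,1)\le1-p$. Equality holds for $p\le1/2-\epsilon$. On the middle interval, $R(p,1)-(1-p)$ has derivative $(1-p)\Phi''(p)+1<0$. For $p\ge1/2+\epsilon$, the claim reads $-\ln p\le2(1-p)$, which is true. By symmetry, $R(p,0)\le p$. Convexity in $t$ now gives $R(p,t)\le|t-p|$. With $z=|t-p|$, we obtain
$$R(p,t)\le\min(z,z^2/\epsilon)\le(z-\delta)_++\delta z/\epsilon.$$

Harper's inequality [10] states that $s(1_X)\ge2\mu(X)\log_2(1/\mu(X))$ for every subset $X$ of a cube. By Chebyshev's inequality, the sets $\{u>t\}$ for $t\ge\mathbf Eu+\delta$, and $\{u\le t\}$ for $t\le\mathbf Eu-\delta$, have measure at most $2^{-b}$. Hence
$$s(u)=\int s(1_{u>t})\,dt\ge2b\,\mathbf E(|u-\mathbf Eu|-\delta)_+.$$
Together with $\mathbf E|u-\mathbf Eu|\le s(u)$, this proves the second claim. $\square$

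**Lemma 6** *If the event $S_k\le K$ has mass at most $C^{-3}$, then (a) or (b) holds.*

**PROOF.** Write $B=B_k$. Let $W$ be a $\rho$-random subset of $B$, where $\rho=C/K$. Then $W$ is $(C/w)$-random in $[n]$. We now display the index $i$ and suppress the block, writing $\pi(i),\nu(i),S(i),\Delta(i)$ and $\beta_i=(\beta_{ij})_{j\in B}$. Put $a_i=\mathbf E_{V\cup B}G_i$. These objects depend only on the partition and on the coordinates outside $V\cup B$.

*Step 1: comparing two variables.* Put $\zeta=C^{-4}$ and $\vartheta=\zeta^3/54$. For $i,j\in B$ with $a_i>0$, draw an arc $i\to j$ if $|\beta_{ij}|\ge\zeta$. There are no loops, since $\beta_{ii}=0$. For an arc $i\to j$, (5) and Hölder's inequality give
$$\zeta a_i\le\tfrac12\mathbf E_{V\cup B}|p^3-p'^3|\le\tfrac32\big(\mathbf E_{V\cup B}|p-p'|^3\big)^{1/3}(2a_i)^{2/3}.$$
At the corner attaining both maxima in (5), we have $\min(G_i,G_j)\ge|p-p'|^3$. Consequently,
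$$a_j\ge\mathbf E_{V\cup B}\min(G_i,G_j)\ge\vartheta a_i.\tag{7}$$

Call $\lfloor\log_{1/\vartheta}a_i\rfloor$ the *height* of $i$. Delete a residue class of heights modulo $C^3$ that has mass at most $AC^{-3}$. The remaining runs of consecutive heights are called *bands*. By (7), an arc lowers the height by at most one, so it cannot go from one band to a lower band.

Call $i$ *tame* if it lies in a band and
$$S(i)>K,\qquad\|\beta_i\|_1\le C^3K,\qquad\Delta(i)\le k^{-1/4}K.$$
By the hypothesis and Lemma 4, the event that $i$ is not tame has mass $O(C^{-3})$.

Let $i\to j$ be an arc between tame indices in one band. Normalize $\min(G_i,G_j)$ to a distribution on the coordinates in $V\cup B$, and let $\pi'$ be its marginal on $B$. With $t=\vartheta^{C^3+1}$, inequality (7) gives $t\pi'\le\pi(i)$ and $t\pi'\le\pi(j)$. Comparing both mean vectors with that of $\pi'$ by (E4) and (E2), we find
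$$\|\beta_i-\beta_j\|_2^2\le16k^{-1/4}K/t.\tag{8}$$

*Step 2: forming small groups.* Put $R=C^{11}$. Call a tame $i\in W$ *good* if both of the following hold.

1. Fewer than $R$ indices $j\in W$ have $|\beta_{ij}|\ge\zeta/2$.
2. For every arc from $i$ to a tame $j\in W$ in the same band, and every $j'\in W\setminus\{i,j\}$, we have $|\beta_{ij'}-\beta_{jj'}|\le\zeta/(2R)$.

Condition on a tame $i$ belonging to $W$. The expected number of indices counted in the first condition is at most $2\rho C^3K/\zeta=2C^8$, so that condition fails with probability at most $2C^{-3}$. By (8) and a union bound, the second fails with probability at most
$$\frac{\rho C^3K}{\zeta}\cdot\frac{16\rho k^{-1/4}K}{t}\cdot\Big(\frac{2R}\zeta\Big)^2.$$
Since $\rho K=C$, this is at most $C^{-3}$ when $k$ is large.

Consider the directed graph on the good indices. Each strongly connected component lies in one band. Suppose that $j\neq i$ can be reached from $i$ inside a component by a simple path of length at most $R$. Applying the second condition along all arcs but the last gives $|\beta_{ij}|\ge\zeta/2$. A component with more than $R$ vertices would contain $R$ such indices $j$, contrary to the first condition. Thus all components have size at most $R$.

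Order the components so that arcs between them point forward, and append one last group consisting of the indices of $W$ that are not good. This ordered partition of $W$ does not depend on $x_W$.

*Step 3: each variable acts only on a rare event.* Define
$$H_i=\Big\{x:\prod_{j\in W:\ i\to j}(1+\beta_{ij}x_j)\ge e^{(1-2\epsilon)C}\Big\}.$$
If $i$ is good, this product involves no bit from an earlier group. Given those groups and all bits outside $W$, the uniform probability of $H_i$ is therefore at most $e^{-(1-2\epsilon)C}$.

On the other hand, let $i$ be tame, and draw $W$ and $x_B\sim\nu(i)$. We have
$$\sum_{j:\,i\to j}\kappa(\beta_{ij})\ge S(i)-\zeta\|\beta_i\|_1\ge K(1-1/C).$$
Markov's inequality and (4) with $\theta=-\epsilon$ give
$$\Pr[x\notin H_i]\le\exp\big(\epsilon(1-2\epsilon)C-\epsilon(1-\epsilon)(C-1)\big)\le e^{1-\epsilon^2C}.$$
By (E2) and Pinsker's inequality, replacing $\nu(i)$ by $\pi(i)$ changes this probability by at most $(Ck^{-1/4})^{1/2}$.

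Let $\mathcal E_i$ be the event that $i\in W$ and that either $i$ is not good or $x\notin H_i$. Tameness does not depend on the location of $i$. The preceding estimates thus show that this event has mass $(C/w)\,O(C^{-3})$. By the Cauchy–Schwarz inequality,
$$\mathbf E\sum_i(D_iF)^21_{\mathcal E_i}\le\Big(\mathbf E\sum_{i\in W}D_iF\Big)^{1/2}\Big(\mathbf E\sum_iG_i1_{\mathcal E_i}\Big)^{1/2}=O(C^{-1/2}).\tag{9}$$

*Step 4: revealing the groups.* Let $f$ be as in (b). Fix the partition, $W$ and $y$, and reveal the groups in order. Given the past, let $u$ and $u'$ be the next conditional expectations of $f$ and $F$, viewed as functions of the current group $J$. The Poincaré inequality $\mathrm{Var}(u')\le\frac14\sum_{i\in J}\mathbf E(D_iu')^2$, Jensen's inequality and Step 3 give
$$\mathrm{Var}(u)\le\tau_0+e_J,$$
where
$$\tau_0=Re^{-(1-2\epsilon)C},\qquad e_J=2\mathrm{Var}(u-u')+\sum_{i\in J}\mathbf E\big[(D_iF)^21_{\mathcal E_i}\mid\text{past}\big].$$
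This includes the last group, for which every $\mathcal E_i$ holds.

If $e_J\ge\tau_0$, the first part of Lemma 5 bounds the expected decrease of $\Phi$ by $2e_J/\epsilon$. Otherwise, apply the second part with $\delta=C^{-2}$ and $b=(1-3\epsilon)C/\ln2$. For large $C$, the decrease is at most $\frac{\ln2}{2(1-4\epsilon)C}s(u)$.

At the end, $\Phi(f)=0$. The expectations of $s(u)$ sum to at most $s(f_{W,y})$. Hence
$$\Phi(\mathbf Ef_{W,y})\le\frac{\ln2}{2(1-4\epsilon)C}\,s(f_{W,y})+\xi\tag{10}$$
for a nonnegative error $\xi$. By (9) and the orthogonality of martingale increments,
$$\mathbf E\xi\le\frac2\epsilon\big(2\|f-F\|_2^2+O(C^{-1/2})\big)\le7\epsilon.$$

Suppose finally that (a) fails. Hypercontractivity [17, Chapter 9] gives $\sum_{S\ni i,\,|S|\le d}\hat g(S)^2\le3^dL_i(g)^{3/2}$. Taking $d=\epsilon w/4$, we obtain
$$\mathbf E(\mathbf Eg_{W,y}-\mathbf Eg)^2=\sum_{S\ne\emptyset}(1-C/w)^{|S|}\hat g(S)^2\le e^{-C\epsilon/4}+3^dAwe^{-\epsilon w/2}\le\epsilon^2.$$
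So $\mathbf E|\mathbf Ef_{W,y}-\mathbf Ef|\le2\epsilon$. Substitute this and $\Phi\ge\frac{\ln2}2\psi-\epsilon$ into (10). The expectation in (b) is then at most $4\epsilon+3(\epsilon+2\epsilon+7\epsilon)\le40\epsilon$. $\square$

**Lemma 7** *If the event $S_k\le K$ has mass greater than $C^{-3}$, then (c) holds.*

**PROOF.** Round each nonzero $\beta_j^r$ toward zero, to the nearest multiple $\gamma_j$ of $1/w$ of strictly smaller absolute value. Zero entries stay zero. Let $\tilde\nu_r$ be the resulting product distribution. The relative entropy between the two laws of bit $j$ is at most $(\beta_j^r-\gamma_j)^2/(1-\gamma_j^2)\le2|\beta_j^r|/w$. By (E5), (E3) and Lemma 4,
$$\langle(\ell_r-\ln\tilde\nu_r)_+\rangle+\langle(\ell_r-\ln\nu_r)_+\rangle=O(Kk^{-1/2}).$$

Apply (E3) to $\phi=\theta(\ln\nu_r-(1+\theta)S_r)_+$ with $\theta=k^{-1/4}$. By (4), $\mathbf E_{\nu_r}e^\phi\le2$. Thus
$$\langle(\ln\nu_r-S_r)_+\rangle\le\langle\theta S_r+(\Delta_r+1)/\theta\rangle=O(Kk^{-1/4}).$$
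It follows that the nonnegative quantity
$$Y=\ln\frac1{\mathbf E_VG_i}+\sum_{r>v}\Big((\ell_r-\ln\tilde\nu_r)_++(\ell_r-S_r)_++|S_r-S_k|\Big)$$
satisfies $\langle Y\rangle=O(wk^{-1/8})$.

Let $\mathcal A$ be the event that $i\in V$, $S_k\le K$, $Y\le\epsilon w/2$, and $\|\beta^r\|_1\le w^2$ for all $r>v$. The first condition is independent of the others, so $\mathcal A$ has mass at least $C^{-3}/(2k)$. With probability at least $c=C^{-3}/(4kA)$, its mass conditional on the partition is at least $C^{-3}/(4k)$. Fix such a partition.

On $\mathcal A$, put
$$\lambda=\lceil\ln(1/\mathbf E_VG_i)\rceil,\qquad l_r=\lceil(\ell_r)_+\rceil,\qquad l'_r=\min\big(l_r,\lfloor(\ln\tilde\nu_r)_+\rfloor\big).$$
The bounds on $S_k$ and $Y$ imply (2). There are at most $(2w)^{2k}$ possible tuples of these integers. Choose one of largest mass, and let $X_i$ be the set of points at which $\mathcal A$ holds with this tuple. Membership depends only on the coordinates outside $V$.

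On $X_i$, we have $e^{-\lambda}\le\mathbf E_VG_i\le e^{1-\lambda}$. Since $G_i\le D_iF$, the lower and upper bounds on the mass give (c1). On $\mathrm{pr}_rX_i$, we have $\mathbf E_{V\cup B_r}G_i\ge e^{-\lambda-l_r}$. Markov's inequality gives $\sum_i\mu(\mathrm{pr}_rX_i)\le Awe^{\lambda+l_r}$, and (c2) follows.

The vector $\gamma$ is constant along an $r$-fiber and has at most $w^3$ nonzero entries. This proves (c3) when $l'_r>0$. When $l'_r=0$, the whole cube belongs to $\mathcal S(B_r,0)$. $\square$

**PROOF. (of Theorem 3)** One of Lemmas 6 and 7 applies. $\square$

## 4 Optimality of the Tribes Function

We use the standard *compression* of a Boolean function [4,11]: for each $i$ in turn, sort the two values on every edge in direction $i$. The result is monotone and has the same mean. No influence increases, and neither does the distance to any monotone function.

**Theorem 8** *Every Boolean function $f$ with all influences at most $\tau$ satisfies*
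$$s(f)\ge\big(\psi(\mathbf Ef)-o(1)\big)\ln(1/\tau),$$
*where $o(1)$ tends to zero with $\tau$, uniformly in $f$ and $n$. In particular, every fair Boolean function of $n$ variables has a variable of influence at least $(1-o(1))\ln n/n$.*

The first bound is attained for every fixed mean. Take the OR of disjoint ANDs of width $b\to\infty$, with $\Pr[f=0]\to q\in[1/2,1)$. Its influences are asymptotic to $q2^{1-b}$, and its average sensitivity is asymptotic to $2bq\ln(1/q)$. The dual function covers means above $1/2$. For $q=1/2$, the influences are $(1+o(1))\ln n/n$.

**PROOF. (of Theorem 8)** We may assume that $f$ is monotone. Fix $\epsilon$, and put $w=\lfloor\ln(1/\tau)/(1+3\epsilon)\rfloor$. It suffices to prove $s(f)\ge(\psi(\mathbf Ef)-40\epsilon)w$ for small $\tau$. We may therefore assume $s(f)\le w$ and apply Theorem 3 with $g=f$ and $A=1$. Alternative (a) is impossible.

Suppose that (c) holds. By (c2), some nonempty $X_i$ satisfies $\mu(\mathrm{pr}_rX_i)\le kw^{3k}e^{l_r}\mu(X_i)$ for all $r>v$. The Loomis–Whitney inequality [15] states that $\mu(X_i)^{k-v-1}\le\prod_r\mu(\mathrm{pr}_rX_i)$. With (c1) and (2), it gives
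$$L_i(f)\ge e^{-\lambda}\mu(X_i)\ge e^{-(1+2\epsilon)w}(kw^{3k})^{-k}>\tau,$$
a contradiction.

Hence (b) holds. Since $\mathbf Es(f_{W,y})=Cs(f)/w$, the required bound follows. For the last assertion, suppose that the largest influence $\tau$ is at most $\ln n/n$. Then $n\tau\ge s(f)\ge(1-o(1))\ln n$. $\square$

## 5 An Algorithm with the Optimal Advantage

We first turn alternative (c) into a list of hypotheses. We then show that majority succeeds under alternative (b).

**Lemma 9** *For $1\le r\le t$, let $\mathcal S_r$ be a family of at most $2^d$ subsets of a finite set $\Omega_r$, each of measure at most $\alpha_r$, where $d$ is an integer. Let $Z_r$ consist of $N_r$ uniform points of $\Omega_r$, all points being independent. There is a rule assigning a set $\Gamma\subseteq\prod_r\Omega_r$ to each marking of the grid $\prod_rZ_r$, with the following property. Suppose that, for every $r$, each $r$-fiber of a fixed set $X$ lies in a member of $\mathcal S_r$, and mark the grid points belonging to $X$. Then*
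$$\mathbf E\mu(\Gamma)\le\mu(X)\prod_r2\alpha_rN_r,\qquad\mathbf E\mu(X\setminus\Gamma)\le\sum_r\frac{d+1}{N_r}\mu(\mathrm{pr}_rX).$$

**PROOF.** First consider one factor and an arbitrary set $Y\subseteq\Omega$. Give every $H\in\mathcal S$ weight $\omega_H=0$. Call a point *covered* if the sets containing it have total weight at least one. Process the $N$ sample points in order. At an uncovered point of $Y$, replace $\omega_H$ by $2\omega_H+2^{-d}$ for every $H$ containing that point. Let $Y^*$ be the final covered set.

Each update adds at most $2$ to the total weight, so $\mathbf E\mu(Y^*)\le2\alpha N\mu(Y)$. Each $H$ is updated at most $d+1$ times, since it is then entirely covered. The covered set only grows, and hence
$$N\,\mathbf E\mu\big((Y\cap H)\setminus Y^*\big)\le d+1.\tag{11}$$

Now use induction on $t$, taking $\Gamma=X$ when $t=0$. For $z\in\Omega_t$, let $\Gamma_z$ be the set produced for the section of $X$ at $z$, using $Z_1,\ldots,Z_{t-1}$. Put $Y_u=\{z:u\in\Gamma_z\}$. This set is independent of $Z_t$, and the marking determines which points of $Z_t$ belong to it. Define $\Gamma=\{(u,z):z\in Y_u^*\}$.

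The first bound follows by induction. If $(u,z)\in X\setminus\Gamma$, then either $u\notin\Gamma_z$, or $z\in(Y_u\cap H)\setminus Y_u^*$, where $H$ contains the fiber over $u$. Induction and (11) give the second bound. $\square$

We allow hypotheses $h$ with values in $[-1,1]$, and call $\mathbf E[(2f-1)h]$ the *correlation* of $h$ with $f$. Thresholding $h$ at a uniform point of $[-1,1]$ gives a Boolean hypothesis whose expected advantage is half this correlation.

**Lemma 10** *Fix $\epsilon$ and $A$ as in Theorem 3, and let $w/\ln\ln n\to\infty$. For large $n$, one can generate, without examples, a random list $\mathcal H$ with $\ln|\mathcal H|\le e^{(1+5\epsilon)w}$ and the following property. For every $g$ as in Theorem 3 that satisfies (a) or (c), with probability at least $1-1/n$ some $h\in\mathcal H$ has correlation at least $e^{-6\epsilon w}$ with $g$.*

**PROOF.** Include the two constants and all variables in $\mathcal H$. This takes care of (a).

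Draw a random partition. For every choice of $v,l_r,l'_r$ allowed by (2), draw a grid as in Lemma 9, with
$$\mathcal S_r=\mathcal S(B_r,l'_r),\qquad d=\lceil w^3\log_2(2wn+1)\rceil,\qquad N_r=\lceil8k(d+1)w^{3k}e^{l_r}\rceil.$$
The assumption on $w$ gives $\prod_r2N_re^{-l_r}\le e^{\epsilon w}$.

Consider every way of marking at most $e^{(1+4\epsilon)w}$ pairs consisting of an index $i\in V$ and a grid point. Such a marking gives a set $\Gamma_i$ for each $i\in V$. Put
$$u(x)=\sum_{i\in V}x_i\,1_{\Gamma_i}(x_{[n]\setminus V}).$$
Let $\bar u$ be $u$ truncated to $[-e^{5\epsilon w},e^{5\epsilon w}]$, and add $h=e^{-5\epsilon w}T_\sigma\bar u$ to the list. Repeat the whole construction independently $n$ times. A marked pair is specified by $O(w+\ln n)$ bits, so the size bound holds.

Suppose that a partition is as in (c), and mark the pairs whose grid point belongs to $X_i$. The expected number of marks is $M\prod_rN_r$. By (2), (c1)–(c3), Lemma 9 and Markov's inequality, the following hold together with probability at least $1/4$: there are at most $e^{(1+4\epsilon)w}$ marks, and
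$$\sum_i\mu(\Gamma_i)\le e^{4\epsilon w},\qquad\sum_i\mu(X_i\cap\Gamma_i)\ge M/2.$$
The summands of $u$ are orthogonal and centered, so $\|u\|_2^2\le e^{4\epsilon w}$. Since $D_iF\ge0$,
$$\mathbf E[(2F-1)u]=\sum_i\mathbf E[1_{\Gamma_i}D_iF]\ge e^{-\lambda}M/2\ge2e^{-\epsilon w}.$$
Truncation loses at most $e^{-5\epsilon w}\|u\|_2^2\le e^{-\epsilon w}$. As $T_\sigma$ is self-adjoint, $h$ has the claimed correlation with $g$. All repetitions fail with probability at most $(1-c/4)^n$. $\square$

Let $\gamma(f)=\mathbf E[f(x)\,\mathrm{sgn}(\sum_ix_i)]$ be the advantage of majority, with ties broken at random. Let $\|x\|$ be the number of $+1$ entries of $x$. Let $p_j$ be the mean of $f$ on the level $\|x\|=j$. Summation by parts gives
$$\gamma(f)=\sum_{j=0}^{n-1}(p_{j+1}-p_j)Q_j,\qquad Q_j=\min\big(\Pr[\|x\|\le j],\Pr[\|x\|>j]\big).\tag{12}$$

**Lemma 11** *There is an absolute constant $A\ge1$ such that, for large $n$, every monotone Boolean function $f$ has a monotone Boolean approximation $g$ with $\mathrm{err}(f,g)\le A\gamma(f)$ and $s(g)\le A\sqrt n\,\gamma(f)$.*

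**PROOF.** We have $Q_j=\Omega(1)$ for $|j-n/2|\le\sqrt n$. By (12), some $j$ in this range satisfies $p_{j+1}-p_j=O(\gamma(f)/\sqrt n)$. The same formula gives $\mathbf E|p_{\|x\|}-p_j|=O(\gamma(f))$.

Choose a random order of the coordinates. For each $x$, rank the coordinates by decreasing value, using this order to break ties. Let $\Pi x$ be $+1$ on exactly the first $j$ coordinates of the ranking. Given $\|x\|$, the point $\Pi x$ is uniform on level $j$ and comparable with $x$. Therefore $\mathbf E\,\mathrm{err}(f,f\circ\Pi)=\mathbf E|p_{\|x\|}-p_j|$.

The endpoints of a uniform edge are mapped either to one point or, by symmetry, to a uniform pair of points differing by a swap. Comparing both with their common upper neighbor gives $\mathbf Es(f\circ\Pi)\le2n(p_{j+1}-p_j)$. Fix an order for which both quantities are at most three times their expectations, and let $g$ be the compression of $f\circ\Pi$. $\square$

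**Lemma 12** *Fix $C$ and $\eta$, and let $n,w\to\infty$. If a monotone Boolean function $f$ satisfies $\mathbf E(1-s(f_{W,y})/C)_+\le\eta$ for $(C/w)$-random $W$ and uniform $y$, then*
$$\gamma(f)\ge(1-2\eta-o(1))\frac w{\sqrt{2\pi n}}.$$

**PROOF.** Put $\omega_j=Q_j\big/\big(n\binom{n-1}j2^{1-n}\big)$. Formula (12) can be written as
$$\gamma(f)=\sum_i\mathbf E[\omega_{j(i,x)}D_if(x)],$$
where $j(i,x)$ counts the $+1$ entries outside $i$.

Let $N$ be a standard normal variable with density $\varphi$, and put $\chi_0(t)=\Pr[N>|t|]/\varphi(t)$. Then $\chi_0\le\sqrt{\pi/2}$ and $\mathbf E\chi_0(N)=\sqrt{2/\pi}$. Write $t=(2j-n+1)/\sqrt n$. The de Moivre–Laplace theorem gives $2\sqrt n\,\omega_j=\chi_0(t)+o(1)$, uniformly for bounded $t$. For $|t|\ge2$, we have $\sqrt n\,\omega_j=\Omega(1/|t|)$, because the binomial coefficients in the tail lose only a constant factor over $\lfloor\sqrt n/(8|t|)\rfloor$ steps.

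Take a continuous function $0\le\chi\le\chi_0$ supported in $[-Z,Z]$, where $Z\ge1$. Put $z=\sum_{i\notin W}x_i/\sqrt n$. Given $x$ and $i\in W$, with $j=j(i,x)$, the variable $z$ has mean $(1-C/w)t$ and variance at most $C/w$. Thus, uniformly in $x$ and $i$,
$$\mathbf E[\chi(z)\mid x,\ i\in W]\le(1+o(1))\,2\sqrt n\,\omega_j.$$
For $|t|\le2Z$ this follows from continuity. For $|t|>2Z$, Chebyshev's inequality makes the left side $o(1/t^2)$. Multiplying by $D_if$, averaging and summing over $i$ gives
$$(1+o(1))\frac{2\sqrt n}{w}\gamma(f)\ge\mathbf E\Big[\frac{s(f_{W,y})}C\chi(z)\Big]\ge\mathbf E\chi(N)-\eta\sqrt{\pi/2}-o(1).$$
Letting $\chi$ increase to $\chi_0$ proves the lemma. $\square$

**PROOF. (of Theorem 1)** Lemma 2 gives the upper bound. For the lower bound, suppose that $m\le n^a$, and fix $0<\epsilon\le\min(1/100,1/(20a))$. Take $A$ from Lemma 11, and put
$$w=\Big\lfloor\frac{\ln m}{1+18\epsilon}\Big\rfloor,\qquad\theta=e^{-6\epsilon w}\ge n^{-0.3}.$$

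The algorithm generates the list $\mathcal H$ of Lemma 10 and estimates the correlation of every member from the $m$ examples. If some estimate is at least $\theta/2$, it outputs that member, thresholded at random. Otherwise it outputs majority.

Since $m\theta^2\ge e^{(1+6\epsilon)w}$, Hoeffding's inequality shows that all estimates are accurate to within $\theta/8$ with probability at least $1-1/n$. In that event, a member that is output has expected advantage at least $3\theta/16$, which exceeds $w/\sqrt n$. Moreover, some member is output whenever one has correlation at least $3\theta/4$.

We are therefore done if $\gamma(f)\ge w/\sqrt n$. We are also done if $|\mathbf Ef-1/2|>\epsilon$, since $\mathcal H$ contains the constants. Otherwise, Lemma 11 gives a monotone $g$ with $s(g)\le Aw$ and $\mathrm{err}(f,g)=o(\theta)$. Apply Theorem 3 to $g$.

Under (a) or (c), Lemma 10 provides, with probability at least $1-1/n$, a member whose correlation with $f$ is at least $(1-o(1))\theta$. Under (b), the hypothesis of Lemma 12 holds with $\eta=43\epsilon$.

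In every case, the expected advantage is at least $(1-86\epsilon-o(1))w/\sqrt{2\pi n}$. Since $\epsilon$ can be arbitrarily small, the theorem follows. $\square$

## 6 Concluding Remarks

Theorem 1 is limited to polynomially many examples. The list of Lemma 10 guarantees correlation $e^{-6\epsilon w}$ for any fixed $\epsilon$, and this beats majority only when $w=O(\log n)$. We conjecture that the same formula holds for larger $m$ as long as $\ln m=o(\sqrt n)$.

The optimal advantage for polynomial-time algorithms remains open, as does that for membership queries. The proof of Lemma 2 does not apply to queries, because a learner with queries can identify individual terms of the target. It would be interesting to determine how many random examples a query is worth.
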